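\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}

\begin{document}
\title{The Critical Duty Cycle of Stealthy Attacks on Linear Cyber-Physical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article determines what fraction of the time a control loop can be exposed if its detector alone, with no help from actuator saturation, must keep the effect of stealthy attacks bounded. The attacker knows the schedule and corrupts every input and output at the exposed steps. For every observable linear plant with $n$ states, $\ell$ independent inputs, and a stabilizing observer-based controller, we give an exact formula for the critical fraction $\theta^*$. It is rational and depends only on the plant. Above it, some attack is invisible to the controller. Within $\varepsilon$ below it, a periodic schedule confines every stealthy attack to $O(\varepsilon^{-n})$ times the residue bias that the detector tolerates. Left-invertible plants satisfy the sharp bound $\theta^*\geq1/(\ell+1)$ regardless of their order, and invertible square continuous-time plants have $\theta^*=1/2$ outside a discrete set of sampling periods. In general, comparing $\theta^*$ with a given number is PSPACE-complete. The quadruple tank process serves as an example.
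\end{abstract}

\section{Introduction}
An adversary who holds all the actuators and sensors of a cyber-physical system (CPS) can move the plant while removing every trace of the motion from the measurements \cite{smith}. Software rejuvenation, overlay networks, and intermittent authentication respond by creating time steps at which the loop can be trusted. These steps are costly, so a designer needs to know how few will suffice.

Griffioen, Krogh, and Sinopoli \cite{gks} studied this trade-off for a loop with a Kalman filter and a $\chi^2$ detector, and obtained a sufficient condition for safety in terms of the total time under attack. In their analysis the detector bounds the bias on the residue, while the bias on the input is bounded by actuator saturation. Trusted steps give the plant time to recover, and their Lyapunov function can contract during those steps only if the plant is open-loop stable.

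A trusted step also gives the detector an honest measurement, which the attacker's earlier inputs must not contradict. This suggests a different question about the same model: \emph{what is the largest fraction of time for which the loop can be exposed if the detector alone has to confine the attacker?} We call this fraction the critical duty cycle $\theta^*$. For observable plants with $n$ states, $\ell$ independent inputs, and $m$ outputs, under stabilizing feedback and a schedule known to the attacker, we prove the following.
\begin{itemize}
\item $\theta^*$ is read off from the characteristic polynomial of an explicit matrix pencil of size $\binom{2n}{n}$. It is rational, and periodic schedules approach it with impact polynomial in the reciprocal of the gap (Theorems \ref{thm:formula} and \ref{thm:safety}). The plant may be unstable or nonminimum phase.
\item Every left-invertible plant has $\theta^*\geq1/(\ell+1)$, and this is sharp for each $\ell$ (Theorem \ref{thm:bounds}).
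\item Sampling an invertible square plant gives $\theta^*=1/2$ outside a discrete set of sampling periods (Theorem \ref{thm:sampled}).
\item For rational data, deciding whether $\theta^*\geq\theta$ is PSPACE-complete (Theorem \ref{thm:pspace}).
\end{itemize}

Section II reviews related results, and Section III sets up the model. Section IV identifies the schedules that admit invisible attacks, and Section V turns this into a safety guarantee. Section VI treats bounds and complexity. Sections VII and VIII give an example and closing remarks.

\section{Previous Work}
\subsection{Detection and Intermittent Trust}
For a fixed set of compromised channels, undetectable attacks and attacks of unbounded impact are characterized by invariant zeros and output-nulling subspaces \cite{pdb,sui}. Faster sensing can expose such attacks \cite{dual}, and faster actuation can create them \cite{kim}. Apart from \cite{gks}, the closest work is that of Jovanov and Pajic \cite{jp} and Khazraei and Pajic \cite{kp}, who show that suitable intermittent authentication bounds the estimation error under stealthy \emph{sensor} attacks, however long the fixed gap between authentications. We will see that corrupting the inputs as well makes a definite fraction of trusted time necessary.

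\subsection{Erasure Codes and Sets of Integers}
The trajectories of a plant form a real convolutional code, and an exposed step acts as an erased packet. Counting equations limits the recoverable fraction of erasures to $m/(\ell+m)$. Codes with maximum distance profile \cite{trs} and information-debt-optimal codes \cite{idos} are built to meet counting bounds of this kind. A plant is given to us and may fall far short of them.

For plants made of pure delays, our question reduces to classical problems on sets of integers: sets with missing differences \cite{cg} and coverings by translates \cite{newman}. There the optimal density is rational because it is the best mean weight of a cycle in a finite graph \cite[Theorem 5.1]{bjr}. For a general plant, the relevant state is a subspace of $\mathbb{R}^n$, and no such graph is given. We are not aware of an earlier formula, rationality result, or exact algorithm in this setting.

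\subsection{Tools}
We linearize the motion of subspaces by exterior algebra, a device familiar from combinatorics \cite{lovasz} and from the representation theory of linear relations \cite{neretin}. We remove cancellations with the semidefinite lifting used for joint spectral radii \cite{bn}. Our periodicity statement is related to the finiteness property of non-Archimedean joint spectral radii \cite{breuillard}, as Remark \ref{rem:jsr} explains. The hardness proof starts from Orlin's periodic satisfiability problem \cite{orlin}.

\section{Problem Formulation}
\subsection{System Model}
Following \cite{gks}, the plant is
\begin{align*}
x_{k+1}&=Ax_k+B(u_k+u_k^a)+w_k,\\
y_k&=Cx_k+y_k^a+v_k,
\end{align*}
with $x_k\in\mathbb{R}^n$, $u_k\in\mathbb{R}^\ell$, $y_k\in\mathbb{R}^m$, and independent white Gaussian noises $w_k$ and $v_k$, the latter with positive definite covariance.

A \emph{schedule} is a sequence $\sigma_0,\sigma_1,\ldots$ in $\{0,1\}$. Step $k$ is \emph{exposed} if $\sigma_k=1$ and \emph{trusted} if $\sigma_k=0$. An \emph{attack} is a deterministic sequence $(u_k^a,y_k^a)_{k\geq0}$ that vanishes at trusted steps. It may depend on the model and on the whole schedule, and its size is unrestricted.

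\subsection{State Estimation}
The controller applies $u_k=L\hat{x}_{k|k}$, where
\begin{equation*}
\hat{x}_{k|k}=\hat{x}_{k|k-1}+Kz_k,\qquad \hat{x}_{k+1|k}=A\hat{x}_{k|k}+Bu_k.
\end{equation*}
Here $K$ is the steady-state Kalman gain and $z_k\triangleq y_k-C\hat{x}_{k|k-1}$ is the residue. Our \emph{standing assumptions} are that $(A,C)$ is observable, $B$ has full column rank, and $A+BL$ is Schur stable. The first two are stronger than the assumptions of \cite{gks}, which asks only for detectability and imposes no rank condition on $B$.

Let $\Delta$ denote the difference between the attacked and unattacked runs with the same noise. Put $\zeta_k\triangleq\Delta\hat{x}_{k|k-1}$ and $e_k\triangleq\Delta x_k-\zeta_k$. Then $e_0=\zeta_0=0$ and
\begin{align}
\Delta z_k&=Ce_k+y_k^a,\label{eq:z}\\
e_{k+1}&=Ae_k+Bu_k^a-AK\Delta z_k,\label{eq:e}\\
\zeta_{k+1}&=(A+BL)(\zeta_k+K\Delta z_k).\label{eq:zeta}
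\end{align}
At a trusted step, \eqref{eq:z} reads $\Delta z_k=Ce_k$, so earlier attacks still bias the residue. The switched model in \cite{gks} omits this term. We keep it, since it is how the detector restricts the input bias.

\subsection{Detection}
The detector raises an alarm when $\sum_{i=k-T+1}^kz_i^T\Sigma^{-1}z_i>\eta$, where $\Sigma$ is the nominal residue covariance. An attack is \emph{$(p_d,k')$-stealthy} if the alarm probability is at most $p_d$ at each step $k\leq k'$, and \emph{$p_d$-stealthy} if this holds for all $k$. We take $p_d$ strictly between the false alarm rate and $1$. By \cite[Theorems 1 and 2]{gks}, there is a finite $\bar\lambda>0$, depending only on $p_d$, $\eta$, and $mT$, such that a $(p_d,k')$-stealthy attack has $\Delta z_k^T\Sigma^{-1}\Delta z_k\leq\bar\lambda$ for $k\leq k'$. Hence
\begin{equation}\label{eq:delta}
\|\Delta z_k\|\leq\delta\triangleq\sqrt{\bar\lambda\|\Sigma\|}\qquad\forall k\leq k'.
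\end{equation}
We use only \eqref{eq:delta} and the fact that an attack with $\Delta z\equiv0$ is $p_d$-stealthy.

\begin{definition}
A schedule is \emph{resilient} if $\|\Delta x_k\|$ is bounded uniformly over all $k$ and all $p_d$-stealthy attacks. Its \emph{duty cycle} is $\limsup_{N\to\infty}\frac1N\sum_{k<N}\sigma_k$. The \emph{critical duty cycle} $\theta^*$ is the supremum of the duty cycles of resilient schedules.
\end{definition}

\section{Stealthy Adversaries}
We begin with attacks that leave the residue unchanged. Section V shows that they alone determine $\theta^*$.

\subsection{Secure Words}
For a binary word $\pi=\pi_0\cdots\pi_{N-1}$, let $|\pi|$ be its number of ones and $\pi^r$ its $r$-fold repetition. A subword is a block of consecutive letters.

\begin{definition}
An \emph{excursion} of $\pi$ is a solution of
\begin{equation}\label{eq:exc}
\begin{split}
&\xi_{k+1}=A\xi_k+Ba_k,\qquad 0\leq k<N,\\
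&a_k=0\text{ and }C\xi_k=0\quad\text{whenever }\pi_k=0,
\end{split}
\end{equation}
with $\xi_0=\xi_N=0$. The word is \emph{secure} if its only excursion is zero. We write $\tau_N$ for the largest $|\pi|$ among secure words of length $N$.
\end{definition}

Excursions can be padded with zeros, so subwords of secure words are secure. Lemma \ref{lem:invisible} identifies excursions with the covert attacks of \cite{smith} that fit the schedule and end in finite time.

\begin{lemma}\label{lem:invisible}
A schedule admits a nonzero, finitely supported attack with $\Delta z\equiv0$ if and only if it has an insecure subword. Such a schedule is not resilient.
\end{lemma}
\begin{proof}
Pad a nonzero excursion with zeros, and set $u_k^a=a_k$ and $y_k^a=-C\xi_k$. Both vanish at trusted steps. Induction in \eqref{eq:z}--\eqref{eq:zeta} gives $e=\xi$, $\Delta z=0$, and $\zeta=0$. Thus $\Delta x=\xi$, which is nonzero because $B$ is injective. All multiples of this attack are $p_d$-stealthy, so the schedule is not resilient.

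Conversely, if $\Delta z\equiv0$, then $(e,u^a)$ solves \eqref{eq:exc} and $y^a=-Ce$. Once the attack has ended, $Ce_k=0$ forever, so $e_k=0$ by observability. This gives an excursion of a prefix of the schedule, and it is nonzero if the attack is.
\end{proof}

Under this attack the controller receives exactly the data of the unattacked run, so no change of detector can reveal it.

Security can be tested one step at a time. Put $V_0=\{0\}$, and let $V_{k+1}$ be the image of the \emph{step map}
\begin{equation*}
\begin{cases}
V_k\times\mathbb{R}^\ell\ni(\xi,a)\mapsto A\xi+Ba&\text{if }\pi_k=1,\\
V_k\cap\ker C\ni\xi\mapsto A\xi&\text{if }\pi_k=0.
\end{cases}
\end{equation*}
Thus $V_k$ is the set of states reachable from $\xi_0=0$ under the first $k$ steps of \eqref{eq:exc}.

\begin{lemma}\label{lem:step}
A word is secure if and only if all of its step maps are injective.
\end{lemma}
\begin{proof}
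If they are injective, then $\xi_{k+1}=0$ forces $(\xi_k,a_k)=0$, and we work backward from $\xi_N=0$. If the map at step $k$ has a nonzero kernel element, precede that element by a solution reaching its state and follow it by zeros. The result is a nonzero excursion.
\end{proof}

\subsection{A Linear Test for Security}
Let $\Lambda=\bigoplus_{q=0}^n\Lambda^q\mathbb{R}^n$ be the exterior algebra, with its standard basis taken to be orthonormal. A vector $\omega\in\Lambda$ \emph{represents} a subspace $V$ if it is a nonzero multiple of the wedge product of a basis of $V$. Nonzero scalars represent $\{0\}$.

Let $b_1,\ldots,b_\ell$ be the columns of $B$ and $c_1,\ldots,c_m$ the rows of $C$. Define linear maps on $\Lambda$ by $\hat{A}1=1$, $\iota_i1=0$, and
\begin{align*}
\hat{A}(\xi_1\wedge\cdots\wedge\xi_q)&=A\xi_1\wedge\cdots\wedge A\xi_q,\\
\iota_i(\xi_1\wedge\cdots\wedge\xi_q)&=\sum_{h=1}^q(-1)^{h-1}(c_i\xi_h)\bigwedge_{g\neq h}\xi_g.
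\end{align*}
For $J\subseteq\{1,\ldots,m\}$, let $\iota_J$ be the product of the $\iota_i$, $i\in J$, in increasing order, with $\iota_\emptyset=I$. Let $C_J$ consist of the corresponding rows of $C$. Set
\begin{equation*}
M_*\omega\triangleq b_1\wedge\cdots\wedge b_\ell\wedge\hat{A}\omega,\qquad M_J\triangleq\hat{A}\iota_J.
\end{equation*}

\begin{lemma}\label{lem:wedge}
Let $\omega$ represent $V$.
\begin{enumerate}
\item $M_*\omega\neq0$ if and only if $(\xi,a)\mapsto A\xi+Ba$ is injective on $V\times\mathbb{R}^\ell$. In that case $M_*\omega$ represents the image.
\item $M_J\omega\neq0$ if and only if the restrictions $c_i|_V$, $i\in J$, are linearly independent and $A$ is injective on $V\cap\ker C_J$. In that case $M_J\omega$ represents $A(V\cap\ker C_J)$.
\end{enumerate}
\end{lemma}
\begin{proof}
A wedge product of vectors is nonzero exactly when the vectors are independent, which proves 1). If $c_i|_V=0$, then $\iota_i\omega=0$. Otherwise choose a basis of $V$ with all but its first vector in $\ker c_i$. This shows that $\iota_i\omega$ represents $V\cap\ker c_i$. Repeating this for each $i\in J$ and then applying $\hat{A}$ proves 2).
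\end{proof}

A trusted step may lower the dimension by fewer than $m$, so no single $M_J$ describes it. We sum over $J$ in a way that allows no cancellation. Let $\mathbb{X}$ be the space of linear maps on $\Lambda$ that preserve each $\Lambda^q\mathbb{R}^n$. Its dimension is
\begin{equation*}
d\triangleq\sum_{q=0}^n\binom{n}{q}^2=\binom{2n}{n}.
\end{equation*}
Each of $M_*$ and $M_J$ shifts the degree $q$ by a fixed amount, so
\begin{equation}\label{eq:F}
F_1(X)\triangleq M_*XM_*^T,\qquad F_0(X)\triangleq\sum_JM_JXM_J^T
\end{equation}
are linear maps on $\mathbb{X}$. We regard them as $d\times d$ matrices and write $F_\pi\triangleq F_{\pi_{N-1}}\cdots F_{\pi_0}$.

\begin{theorem}\label{thm:test}
The conditions that $\pi$ is secure, that $F_\pi\neq0$, and that $F_\pi(I)\neq0$ are equivalent.
\end{theorem}
\begin{proof}
We have $F_\pi(X)=\sum_MMXM^T$, where $M$ runs over the products with a factor $M_*$ at each exposed step and some factor $M_J$ at each trusted step. Since $MM^T\succeq0$, the last two conditions both say that some $M$ is nonzero.

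Suppose that $\pi$ is secure. At each trusted step choose $J$ so that the $c_i|_{V_k}$, $i\in J$, form a basis of the span of $c_1|_{V_k},\ldots,c_m|_{V_k}$. Then $V_k\cap\ker C_J=V_k\cap\ker C$. By Lemmas \ref{lem:step} and \ref{lem:wedge}, the successive images of $1\in\Lambda$ represent $V_0,\ldots,V_N$. Hence $M1\neq0$.

Suppose instead that some $M$ is nonzero. Then $M\omega\neq0$ for a standard basis vector $\omega$, which represents a coordinate subspace $V_0'\supseteq V_0$. By Lemma \ref{lem:wedge}, the successive images of $\omega$ represent subspaces $V_k'$, and $V_{k+1}'$ is the injective image of either $V_k'\times\mathbb{R}^\ell$ or $V_k'\cap\ker C_J$. Since $\ker C\subseteq\ker C_J$, induction gives $V_k\subseteq V_k'$. Each step map of $\pi$ is therefore a restriction of an injective map, and Lemma \ref{lem:step} applies.
\end{proof}

\subsection{The Densest Secure Words}
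Write
\begin{equation}\label{eq:char}
\det(sI-F_0-tF_1)=s^d+\sum_{i=1}^d\kappa_i(t)s^{d-i}
\end{equation}
and, with the convention $\deg0=-\infty$, define
\begin{equation}\label{eq:mu}
\mu\triangleq\max_{1\leq i\leq d}\frac{\deg\kappa_i}{i}.
\end{equation}
Every word $0^N$ is secure, so $F_0$ is not nilpotent. Hence some $\kappa_i(0)$ is nonzero, and $\mu\geq0$. Theorem \ref{thm:formula} shows that $\mu$ is the largest density of long secure words.

\begin{theorem}\label{thm:formula}
Let $j\leq d$ be the smallest index attaining \eqref{eq:mu}. There is a word $\pi$ of length $j$ with $|\pi|=\mu j$ such that $\pi^r$ is secure for every $r$. Moreover,
\begin{equation}\label{eq:tau}
\mu N\leq\tau_N\leq\mu(N+n)\qquad\forall N\geq1.
\end{equation}
\end{theorem}
\begin{proof}
Let $\Phi\triangleq F_0+tF_1$. Then $\Phi^N=\sum_\pi t^{|\pi|}F_\pi$, summed over words of length $N$. The matrices $F_\pi(I)$ are positive semidefinite, so Theorem \ref{thm:test} gives $\deg\Phi^N=\tau_N$. By the Cayley--Hamilton theorem, $\Phi^N=-\sum_i\kappa_i\Phi^{N-i}$ for $N\geq d$, and thus $\tau_N\leq\max_i(\mu i+\tau_{N-i})$. Since $\tau_N\leq d$ for $N<d$, induction yields
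\begin{equation}\label{eq:crude}
\tau_N\leq\mu N+d.
\end{equation}

Next put $\rho_i\triangleq\tr\Phi^i$. Newton's identities state that
\begin{equation*}
\rho_i=-i\kappa_i-\sum_{h=1}^{i-1}\kappa_h\rho_{i-h},\qquad 1\leq i\leq d.
\end{equation*}
For $i<j$ we have $\deg\kappa_i<\mu i$, and so $\deg\rho_i<\mu i$ by induction. For $i=j$, the term $j\kappa_j$ has degree $\mu j$ and every other term has smaller degree. Hence the coefficient of $t^{\mu j}$ in $\rho_j$ is nonzero, and some word $\pi$ of length $j$ with $|\pi|=\mu j$ has $\tr F_\pi\neq0$. Then $F_\pi$ is not nilpotent, so every $\pi^r$ is secure by Theorem \ref{thm:test}. Averaging over the $j$ starting positions of a subword of length $N$ in $\pi\pi\cdots$ gives $\tau_N\geq\mu N$.

Finally, let $\pi'$ be a secure word of length $N$ with $|\pi'|=\tau_N$. By observability, an excursion vanishes throughout any $n$ consecutive trusted steps. An excursion of $(\pi'0^n)^r$ therefore splits into excursions of $\pi'$, so this word is secure. By \eqref{eq:crude}, $r\tau_N\leq\mu r(N+n)+d$. Divide by $r$ and let $r\to\infty$.
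\end{proof}

In particular, if any $N$ consecutive steps include more than $\mu(N+n)$ exposed ones, an invisible attack fits inside them.

\begin{remark}\label{rem:jsr}
Given Theorem \ref{thm:test}, a periodic optimum also follows from \cite[Theorem 7]{breuillard}. That theorem says that over an algebraically closed, complete, non-Archimedean field, the joint spectral radius of a finite set of $D\times D$ matrices is attained by a product of length at most $2D(\log_2D+2)$. Apply it to $tM_*$ and the $M_J$, in such a field extending $\mathbb{R}(t)$ with absolute value $2^{\deg}$. The joint spectral radius is $2^\mu$, and one obtains a period of at most $2^{n+1}(n+2)$. The direct proof above also supplies formula \eqref{eq:mu}.
\end{remark}

\section{Safety}
Security excludes finite attacks with zero residue. A stealthy attacker may also use small residues, or follow unstable zero dynamics indefinitely. Theorem \ref{thm:safety} shows that an arbitrarily small fraction of additional trusted steps controls both.

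\begin{theorem}\label{thm:safety}
Under the standing assumptions, $\theta^*=\mu$. More precisely, let $\pi$ and $j$ be as in Theorem \ref{thm:formula}. For $r\geq1$, consider the schedule that repeats $\pi^r0^n$, which has period $N=rj+n$ and duty cycle $\mu(1-n/N)$. There is a constant $c$, depending only on $A,B,C,K,L$, and $\pi$, such that for every $k$, every $(p_d,k+N)$-stealthy attack satisfies
\begin{equation}\label{eq:impact}
\|\Delta x_k\|+\|u_k^a\|\leq c\,r^n\delta.
\end{equation}
\end{theorem}
\begin{proof}
By Lemma \ref{lem:invisible}, all prefixes of a resilient schedule are secure, so \eqref{eq:tau} gives $\theta^*\leq\mu$. The reverse inequality follows from \eqref{eq:impact} as $r\to\infty$. It remains to prove \eqref{eq:impact}. Implied constants below depend only on $A,B,C,K,L$, and $\pi$.

\emph{The ends of a period.} By \eqref{eq:zeta} and \eqref{eq:delta}, $\zeta_k=O(\delta)$, so it suffices to bound $e_k$ and $u_k^a$. Suppose that steps $i,\ldots,i+n-1\leq k+N$ are trusted. Then \eqref{eq:e} gives $e_{i+h}=A^he_i+O(\delta)$ for $0\leq h\leq n$, and \eqref{eq:z} gives $CA^he_i=O(\delta)$ for $0\leq h<n$. By observability, $e_i,\ldots,e_{i+n}$ are $O(\delta)$. Shift time so that the period containing $k$ starts at $0$. Then
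\begin{equation}\label{eq:ends}
e_0=O(\delta),\qquad e_{rj},\ldots,e_N=O(\delta),
\end{equation}
where $e_0=0$ if this is the first period.

\emph{The interior of a period.} For $0\leq i<r$, let the vector $f_i$ list $e_{ij},\ldots,e_{ij+j-1}$ and the input biases at the exposed steps among $ij,\ldots,ij+j-1$. Set $f_i=0$ for all other integers $i$. With variables grouped in this way, equations \eqref{eq:exc} for one copy of $\pi$ take the form $H_0f_i+H_1f_{i+1}=0$. The matrices $H_0$ and $H_1$ do not depend on $i$ or $r$, and $H_1$ only extracts the first state in $f_{i+1}$, so it has rank $n$.

Our sequence satisfies these equations up to $O(\delta)$ for every $i\in\mathbb{Z}$. This follows from \eqref{eq:z} and \eqref{eq:e}, together with \eqref{eq:ends} for $i=-1$ and $i=r-1$. Thus, with
\begin{equation*}
f(z)\triangleq\sum_if_iz^i,\qquad H(z)\triangleq H_1+zH_0,
\end{equation*}
all coefficients of $H(z)f(z)$ are $O(\delta)$.

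A nonzero polynomial vector in the kernel of $H(z)$ would be a nonzero excursion of a power of $\pi$. Indeed, the constant coefficient makes its initial state zero, and the top coefficient makes its final state zero. Hence $H(z)$ has full column rank over $\mathbb{R}(z)$. Select rows to form a square matrix $\tilde{H}(z)=\tilde{H}_1+z\tilde{H}_0$ with $\phi\triangleq\det\tilde{H}\not\equiv0$. Up to a power of $z$, $\phi$ equals $\det(\tilde{H}_0+z^{-1}\tilde{H}_1)$, which has degree at most $n$ in $z^{-1}$. So $\phi$ has at most $n$ nonzero roots, counted with multiplicity. The polynomial vector
\begin{equation*}
\phi f=\adj(\tilde{H})\,\tilde{H}f
\end{equation*}
has degree $O(r)$ and coefficients $O(\delta)$.

It remains to divide by $\phi$. If $g=(z-\alpha)h$ for polynomials $g$ and $h$, then $g_i=h_{i-1}-\alpha h_i$. Solving this recursion downward when $|\alpha|\leq1$ and upward when $|\alpha|>1$ gives
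\begin{equation*}
\max_i|h_i|\leq(1+\deg g)\max_i|g_i|.
\end{equation*}
Each nonzero root therefore costs a factor $O(r)$, while division by $z$ only shifts the coefficients. Hence $f_i=O(r^n\delta)$, which together with \eqref{eq:ends} proves \eqref{eq:impact}.
\end{proof}

Thus $\theta^*$ is a rational number with denominator at most $\binom{2n}{n}$. It does not depend on the gains, the noise, the detector parameters, or $p_d$. Taking $r=\lceil n/\varepsilon\rceil$ gives duty cycle at least $\theta^*-\varepsilon$ with impact $O(\varepsilon^{-n}\delta)$. We do not claim that a resilient schedule always exists at duty cycle exactly $\theta^*$.

Bound \eqref{eq:impact} also gives a probabilistic safety set of the kind used in \cite{gks}. If the unattacked state lies in a set $\mathcal{E}$ with probability at least $p$, then under any $p_d$-stealthy attack the state lies within distance $cr^n\delta$ of $\mathcal{E}$ with probability at least $p$.

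\section{Bounds and Complexity}
\subsection{Delay Plants}
The following family supplies both extremal and hard instances. Let $S_1,\ldots,S_\ell$ be finite sets of nonnegative integers, each containing $0$ and at least one other element. In the associated \emph{delay plant}, input $i$ feeds a shift register of length $\max S_i$, and for each nonzero $s\in S_i$ one output reports that input delayed by $s$ steps. The plant is stable, observable, and left invertible, $B$ has full column rank, and $n=\sum_i\max S_i$.

\begin{lemma}\label{lem:delay}
A word is secure for a delay plant if and only if its set of exposed steps contains no translate of any $S_i$.
\end{lemma}
\begin{proof}
Each state and output coordinate is a single past input value, so nothing cancels. Input $i$ can be nonzero at step $k$ of an excursion exactly when it leaves the register in time, meaning $k+\max S_i<N$, and all steps in $k+S_i$ are exposed.
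\end{proof}

For one input, $1-\theta^*$ is therefore the least density of a set meeting every translate of $S_1$, which is the covering density of $S_1$. For instance, $S_1=\{0,1,3\}$ has covering density $2/5$ \cite{newman,bjr}. Here $\theta^*=3/5$, although counting equations would allow $2/3$.

\subsection{Bounds Independent of the Plant Order}
A plant is \emph{left invertible} if $G(z)\triangleq C(zI-A)^{-1}B$ has rank $\ell$ over $\mathbb{R}(z)$. The upper bound in Theorem \ref{thm:bounds} is the counting bound from erasure coding. The lower bound extends the greedy bound for sets with missing differences to all left-invertible plants.

\begin{theorem}\label{thm:bounds}
Under the standing assumptions, $\theta^*\leq m/(\ell+m)$. If the plant is left invertible, then $\theta^*\geq1/(\ell+1)$, with equality for the delay plant with $G(z)=\mathrm{diag}(z^{-1},\ldots,z^{-\ell})$.
\end{theorem}
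\begin{proof}
An excursion has $\ell|\pi|$ free input values, subject to $m(N-|\pi|)+n$ linear equations. Security requires $\ell|\pi|\leq m(N-|\pi|)+n$, which gives the upper bound.

For the lower bound, build a word of length $N$ from right to left. Set $\pi_k=1$ if $1\pi_{k+1}\cdots\pi_{N-1}$ is secure, and $\pi_k=0$ otherwise. Prepending $0$ preserves security, so every suffix is secure.

For each $k$ with $\pi_k=0$, choose a nonzero excursion of $1\pi_{k+1}\cdots\pi_{N-1}$, placed on steps $k,\ldots,N-1$ and padded with zeros. Its input at step $k$ is nonzero, since otherwise it would be an excursion of the secure suffix. These $N-|\pi|$ input sequences start at different times and so are linearly independent. Each corresponding output is zero through step $k$, at all later trusted steps, and from step $N$ on. It is thus supported on the exposed steps of $\pi$.

Select $\ell$ outputs whose transfer matrix is nonsingular. They determine the input, so we obtain $N-|\pi|$ independent vectors in a space of dimension $\ell|\pi|$. Hence $\tau_N\geq N/(\ell+1)$.

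The stated delay plant has $S_i=\{0,i\}$. By Lemma \ref{lem:delay}, its exposed steps must be at least $\ell+1$ apart.
\end{proof}

For invertible square plants, $\theta^*$ therefore lies in $[1/(\ell+1),1/2]$. Theorem \ref{thm:sampled} shows that sampled plants almost always reach the upper end. No genericity of the continuous-time matrices is needed.

\begin{theorem}\label{thm:sampled}
Let $G_c(s)=C(sI-A_c)^{-1}B_c$ be square with $\det G_c\not\equiv0$, and let $A=e^{A_ch}$ and $B=\int_0^he^{A_ct}B_c\,dt$. There is a set of sampling periods $h>0$, finite in each bounded interval, outside which $\theta^*=1/2$ whenever the standing assumptions hold.
\end{theorem}
\begin{proof}
Let $G_h$ be the sampled transfer matrix. For an excursion of $(10)^r$, both $a(z)=\sum_ka_kz^{-k}$ and $G_h(z)a(z)=\sum_kC\xi_kz^{-k}$ are even in $z$. Hence
\begin{equation*}
\big(G_h(z)-G_h(-z)\big)a(z)=0.
\end{equation*}
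If this matrix is nonsingular at one value of $z$, then $a=0$. In that case every $(10)^r$ is secure, and $\theta^*=1/2$ by Theorems \ref{thm:formula}--\ref{thm:bounds}.

Fix a real $s$ that exceeds the real part of every eigenvalue of $A_c$ and has $\det G_c(s)\neq0$. Neither of $\pm e^{sh}$ is an eigenvalue of $A$, so
\begin{equation*}
h\mapsto\det\big(G_h(e^{sh})-G_h(-e^{sh})\big)
\end{equation*}
is real analytic on $(0,\infty)$. As $h\to0$, we have $(e^{sh}I-A)/h\to sI-A_c$ and $B/h\to B_c$. Thus $G_h(e^{sh})\to G_c(s)$ and $G_h(-e^{sh})\to0$. The function has a nonzero limit at $0$, so it has finitely many zeros in each bounded interval.
\end{proof}

\subsection{Complexity}
The pencil in \eqref{eq:char} has exponential size. Theorem \ref{thm:pspace} shows that no polynomial-time method can replace it unless $\mathrm{P}=\mathrm{PSPACE}$.

\begin{theorem}\label{thm:pspace}
Given a rational plant satisfying the standing assumptions and a rational $\theta$, deciding whether $\theta^*\geq\theta$ is PSPACE-complete. It is PSPACE-hard already for delay plants.
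\end{theorem}
\begin{proof}
\emph{Membership.} We must decide whether $\deg\kappa_i\geq\theta i$ for some $i$. The entries of $F_0$ and $F_1$ are sums of exponentially many products of minors of $A$, $B$, and $C$. Multiplying both matrices by a common denominator preserves each $\deg\kappa_i$. The entries then become integers of polynomial bit length, computable from their indices in polynomial space. The characteristic polynomial of a matrix over $\mathbb{Z}[t]$ is computable in space polylogarithmic in the length of its description \cite{bcp}. Since $d\leq4^n$, running that algorithm and recomputing entries on demand uses polynomial space.

\emph{Construction.} The following problem is PSPACE-complete \cite{orlin}. Given a formula $\psi(X,X')$ in conjunctive normal form, with $X,X'\in\{0,1\}^\nu$ and $\nu\geq1$, decide whether some sequence $(X^i)_{i\in\mathbb{Z}}$ satisfies $\psi(X^i,X^{i+1})$ for all $i$.

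Let $q=2\nu+2$, let $\mathcal{R}\triangleq\{qi^2+i:0\leq i<q\}$, and let $D\triangleq\max\mathcal{R}$. A positive difference $q(i^2-h^2)+(i-h)$ determines $i-h$ by reduction modulo $q$, and then determines $i+h$. So all positive differences in $\mathcal{R}$ are distinct. Call $0$ and $D$ the \emph{anchors}, and use the other $2\nu$ elements as \emph{marks} for the $2\nu$ literals. Put
\begin{equation*}
P\triangleq(\nu+3)D,\qquad\theta\triangleq(\nu+2)/P.
\end{equation*}
Take the delay plant whose sets, translated to start at $0$, are:
\begin{enumerate}
\item $\{0,i\}$ for $D<i<P-D$;
\item each three-element subset of $\{0,\ldots,D\}$ that is not a translate of a subset of $\mathcal{R}$;
\item each pair of marks of complementary literals;
\item for each clause, the set consisting of the two anchors, the marks of the negations of its unprimed literals, and $P$ plus the marks of the negations of its primed literals.
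\end{enumerate}
Since $D=O(\nu^3)$, the plant can be written down in polynomial time. We show that $\theta^*\geq\theta$ exactly when $\psi$ has a satisfying sequence.

\emph{From a sequence to a schedule.} For each $i$, expose the steps $iP+s$, where $s$ is an anchor or the mark of a literal true in $X^i$. The resulting set has density $\theta$. Distances are at most $D$ within a group and at least $P-D$ between groups, so sets of types 1 and 2 do not occur. Type 3 does not occur because differences in $\mathcal{R}$ are distinct. A translate of a set of type 4 would contain two points at distance $D$, which must be the anchors of some group $i$. Every literal of the clause would then be false in $(X^i,X^{i+1})$, a contradiction. Lemma \ref{lem:delay} and Theorems \ref{thm:formula} and \ref{thm:safety} give $\theta^*\geq\theta$.

\emph{From a schedule to a sequence.} Suppose that $\theta^*\geq\theta$. By Theorem \ref{thm:formula}, there is a periodic set $E\subseteq\mathbb{Z}$ of density $\theta^*$ containing no translate of the listed sets. Split $E$ into \emph{clusters} at gaps larger than $D$. By type 1, these gaps are at least $P-D$. Each cluster has diameter at most $D$. Otherwise two of its points would be at a distance in $(D,2D]$, and $2D<P-D$.

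In a cluster with at least three points, type 2 places each triple containing the first two points in a translate of $\mathcal{R}$. Those two points determine the translate, so the whole cluster lies in it. By type 3, a cluster has at most $\nu+2$ points. Call it \emph{full} if it has that many. A full cluster contains both anchors and encodes a truth assignment.

The \emph{stride} of a cluster is the distance from its first point to the first point of the next cluster. A full cluster has stride at least $P$, so its number of points divided by its stride is at most $\theta$. For any other cluster this ratio is at most
\begin{equation*}
\frac{\nu+1}{P-D}=\frac{\nu+1}{(\nu+2)D}<\frac{\nu+2}{(\nu+3)D}=\theta.
\end{equation*}
Since $E$ is periodic and has density at least $\theta$, every cluster is full and has stride exactly $P$. By type 4, the assignments of consecutive clusters satisfy $\psi$.
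\end{proof}

\section{Example}
As a check on the formula, take scalars $A$, $B\neq0$, and $C\neq0$. Then $d=2$ and
\begin{equation*}
F_0+tF_1=\begin{bmatrix}1&C^2\\tB^2&A^2\end{bmatrix}.
\end{equation*}
Thus $\kappa_1=-1-A^2$ and $\kappa_2=A^2-tB^2C^2$, so $\theta^*=1/2$, in agreement with Theorem \ref{thm:bounds}.

Now consider the quadruple tank process \cite{johansson} used in \cite{gks}, with $n=4$ and $\ell=m=2$. Up to positive scalings of the inputs and outputs,
\begin{equation*}
G_c(s)=\begin{bmatrix}
\frac{\gamma_1}{1+sT_1}&\frac{1-\gamma_2}{(1+sT_1)(1+sT_3)}\\[4pt]
\frac{1-\gamma_1}{(1+sT_2)(1+sT_4)}&\frac{\gamma_2}{1+sT_2}
\end{bmatrix},
\end{equation*}
where $T_i>0$ and $\gamma_i\in(0,1)$. The minimum-phase operating point has $\gamma_1+\gamma_2>1$. After sampling, $A$ is block upper triangular, its upper right $2\times2$ block is diagonal and positive, and $C$ is a nonzero multiple of $[I~~0]$. Two consecutive trusted outputs therefore determine the state.

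The matrix $CB$ is the step response at time $h$. The step response of two lags in series is nonnegative and at most that of either lag. In the scaled coordinates this gives
\begin{equation*}
\det CB\geq(\gamma_1+\gamma_2-1)(1-e^{-h/T_1})(1-e^{-h/T_2})>0.
\end{equation*}
Along $(10)^r$, the subspaces $V_k$ then alternate between $\{0\}$ and the range of $B$, and all step maps are injective. Hence $\theta^*=1/2$ at every sampling period, including the $2$ seconds used in \cite{gks}.

The first response mechanism of \cite{gks} repeats $0011$, so it operates exactly at the critical duty cycle. It is resilient if and only if $[AB~~B]$ is nonsingular. If this matrix is singular, the word $11$ is insecure. If it is nonsingular, the trusted pairs give $e_k=O(\delta)$ at both ends of each exposed pair, and \eqref{eq:e} then makes both input biases $O(\delta)$.

The second mechanism repeats $0^21^8$, and the test in \cite{gks} is inconclusive for it. It is not resilient, because the word $111$ has six free inputs and only four constraints. The same holds for any schedule with three consecutive exposed steps, however small its duty cycle. Such a schedule may still be safe, but only because the pumps saturate.

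\section{Conclusion}
For an observable linear plant with independent inputs and stabilizing feedback, trusted steps on a known schedule let the detector confine an otherwise unrestricted stealthy attacker up to a sharp duty cycle. This threshold is the rational number \eqref{eq:mu}. It is at least $1/(\ell+1)$ for left-invertible plants, it equals $1/2$ for invertible square continuous-time plants at almost all sampling periods, and comparing it with a given number is PSPACE-complete. We have not determined whether the exponent $n$ in \eqref{eq:impact} can be reduced. It also remains to find how much a defender gains by keeping the schedule secret.

\begin{thebibliography}{99}
\bibitem{smith} R. S. Smith, ``Covert misappropriation of networked control systems: Presenting a feedback structure,'' \emph{IEEE Control Syst. Mag.}, vol. 35, no. 1, 2015.
\bibitem{gks} P. Griffioen, B. H. Krogh, and B. Sinopoli, ``Ensuring resilience against stealthy attacks on cyber-physical systems,'' arXiv:2205.00372, 2022.
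\bibitem{pdb} F. Pasqualetti, F. D\"orfler, and F. Bullo, ``Attack detection and identification in cyber-physical systems, Part I: Models and fundamental limitations,'' arXiv:1202.6144, 2012.
\bibitem{sui} T. Sui, Y. Mo, D. Marelli, X. Sun, and M. Fu, ``The vulnerability of cyber-physical system under stealthy attacks,'' arXiv:2002.01557, 2020.
\bibitem{dual} M. Naghnaeian, N. Hirzallah, and P. G. Voulgaris, ``Dual rate control for security in cyber-physical systems,'' arXiv:1504.07586, 2015.
\bibitem{kim} J. Kim, G. Park, H. Shim, and Y. Eun, ``A zero-stealthy attack for sampled-data control systems via input redundancy,'' arXiv:1801.03609, 2018.
\bibitem{jp} I. Jovanov and M. Pajic, ``Relaxing integrity requirements for attack-resilient cyber-physical systems,'' arXiv:1707.02950, 2017.
\bibitem{kp} A. Khazraei and M. Pajic, ``Attack-resilient state estimation with intermittent data authentication,'' arXiv:2005.08122, 2020.
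\bibitem{trs} V. Tom\'as, J. Rosenthal, and R. Smarandache, ``Decoding of convolutional codes over the erasure channel,'' arXiv:1006.3156, 2010.
\bibitem{idos} M. N. Krishnan, M. Vajha, V. Ramkumar, and P. V. Kumar, ``Explicit information-debt-optimal streaming codes with small memory,'' arXiv:2305.06303, 2023.
\bibitem{cg} D. G. Cantor and B. Gordon, ``Sequences of integers with missing differences,'' \emph{J. Combin. Theory Ser. A}, vol. 14, 1973.
\bibitem{newman} D. J. Newman, ``Complements of finite sets of integers,'' \emph{Michigan Math. J.}, vol. 14, 1967.
\bibitem{bjr} B. Bollob\'as, S. Janson, and O. Riordan, ``On covering by translates of a set,'' arXiv:0910.3815, 2009.
\bibitem{lovasz} L. Lov\'asz, ``Flats in matroids and geometric graphs,'' in \emph{Combinatorial Surveys}. Academic Press, 1977.
\bibitem{neretin} Yu. A. Neretin, \emph{Categories of Symmetries and Infinite-Dimensional Groups}. Oxford Univ. Press, 1996.
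\bibitem{bn} V. D. Blondel and Yu. Nesterov, ``Computationally efficient approximations of the joint spectral radius,'' \emph{SIAM J. Matrix Anal. Appl.}, vol. 27, no. 1, 2005.
\bibitem{breuillard} E. Breuillard, ``On the joint spectral radius,'' arXiv:2103.09089, 2021.
\bibitem{orlin} J. B. Orlin, ``The complexity of dynamic languages and dynamic optimization problems,'' in \emph{Proc. 13th ACM Symp. Theory of Computing}, 1981.
\bibitem{bcp} A. Borodin, S. Cook, and N. Pippenger, ``Parallel computation for well-endowed rings and space-bounded probabilistic machines,'' \emph{Inform. Control}, vol. 58, 1983.
\bibitem{johansson} K. H. Johansson, ``The quadruple-tank process: A multivariable laboratory process with an adjustable zero,'' \emph{IEEE Trans. Control Syst. Technol.}, vol. 8, no. 3, 2000.
\end{thebibliography}
\end{document}
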